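# On the cost of nonnegative unbiased estimators built from Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that turn $k$ independent stationary Markov chains into a nonnegative unbiased estimator of $f(\lambda)$. Each chain supplies bounded unbiased estimators of $\lambda$, and a bound on the mixing time is known. We determine how many moments the running time can have. For a smooth positive $f$ there is an explicit threshold $\kappa(f)$. With fewer than $\kappa(f)$ chains, every bounded estimator has infinite expected running time, even on some i.i.d. inputs. With more than $\kappa(f)$ chains, the critical moment changes from $1$ to $(k+1)/2$, or to infinity if $f$ is a polynomial of degree at most $k$. If the estimator only needs a finite $q$th moment, these exponents are multiplied by $q/(q-1)$. The same classification holds for Bernoulli factories. In particular, a single chain never yields a nonaffine Bernoulli factory with finite expected running time, however fast it mixes.

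## 1. Introduction

### 1.1. Exact inference from dependent estimators

Pseudo-marginal algorithms [Andrieu and Roberts (2009)] remain exact when the target density is replaced by a nonnegative unbiased estimator. Often the density is a nonlinear function $f(\lambda)$ of an expectation $\lambda$, and only $\lambda$ is easy to estimate without bias. Jacob and Thiery (2015) called an algorithm that makes this conversion an $f$-factory. They characterized the continuous functions that have one when the inputs are bounded and i.i.d., and they ended by asking for the minimum cost of a factory.

In intractable models, estimators of an expectation usually come from a few Markov chains. Further steps of a chain are cheap, while further independent draws from its stationary law are not. One might expect this distinction to vanish once the mixing time is known, because a thinned chain is as close to i.i.d. as desired.

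We show that for exact methods it does not vanish. The number $k$ of independent chains determines the best possible tail of the running time. The tail changes abruptly when $k$ becomes large enough that

$$f(\lambda)+\frac{f'(\lambda)(x-\lambda)}{k}>0 \tag{1.1}$$

for every possible mean $\lambda$ and every possible input value $x$.

Section 1.2 recalls earlier work and Section 1.3 describes applications. In Section 2 we state the classification and prove that faster factories do not exist. In Section 3 we construct factories attaining the bounds. Section 4 discusses the scope of the results.

### 1.2. Designing factories

From $k$ independent observations, the only functions of the mean that can be estimated without bias are polynomials of degree at most $k$ [Halmos (1946)]. Debiasing techniques remove this restriction by using an unbounded random number of independent inputs [Rhee and Glynn (2015), Blanchet, Glynn and Pei (2019)]. Wang and Wang (2022) apply them to Markov chain Monte Carlo, using an unbounded number of independent pairs of coupled chains. These estimators can be negative.

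A Bernoulli factory is an $f$-factory with output in $\{0,1\}$. For i.i.d. coins, existence was settled by Keane and O'Brien (1994), and much is known about the cost when $f$ is bounded away from $0$ and $1$. Analytic functions on closed subintervals of $(0,1)$ admit exponential tails [Nacu and Peres (2005)]. Functions of class $C^\alpha$, with $\alpha$ not an integer, admit tails of order $n^{-\alpha/2}$ [Holtz, Nazarov and Peres (2011)]. Koskela et al. (2025) use the latter construction to obtain debiased estimators with values in $[0,1]$. Thus, for i.i.d. inputs and smooth $f$, any given moment of the running time can be made finite.

When a finite Markov chain is fully observed, returns to a state split it into independent pieces; see Elias (1972) for the extraction of fair bits from such chains. Here the factory sees only the estimators, as in Jacob and Thiery (2015), so this device is unavailable.

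### 1.3. Applications

Bounded estimators are of particular interest. They can be used in rejection samplers, and unbounded weights can prevent a pseudo-marginal chain from being geometrically ergodic [Andrieu and Roberts (2009)]. Suppose that the inputs lie in $[a,b]$.

The function $f(\lambda)=e^\lambda$ arises when a log-likelihood is estimated. Its threshold is $b-a$. A bounded nonnegative unbiased estimator with finite expected cost exists if $k>\max(b-a,1)$. None exists if $k<b-a$ or $k=1$.

The function $f(\lambda)=1/\lambda$, with $a>0$, arises in doubly intractable models. The same statements hold with threshold $b/a-1$.

The linear Bernoulli factory, $f(\lambda)=C\lambda\le 1-\varepsilon$ with $C>1$, is used for perfect simulation and for removing signs [Lee, Doucet and Łatuszyński (2014)]. With i.i.d. coins it needs $O(C/\varepsilon)$ inputs on average [Huber (2016)]. With Markov inputs and $\lambda$ bounded away from zero, its threshold is $(C-1+\varepsilon)/\varepsilon$. For example, doubling a probability known to lie in $[0.1,0.35]$ takes infinite expected time with four chains. With five chains, any given moment can be made finite.

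## 2. Cost of nonnegative unbiased estimation schemes

### 2.1. Runs and factories

A *run* is a process $X_t=h(Z_t)$, $t\in\mathbb Z$, where $Z$ is a stationary Markov chain on an arbitrary state space and $h$ takes values in $[0,1]$. Other bounded ranges reduce to this one by rescaling. The run belongs to $\mathcal M_T$ if the kernel $P$ of $Z$ satisfies

$$\sup_{z,z'}\|P^T(z,\cdot)-P^T(z',\cdot)\|_{\rm TV}\le 1/2 .$$

For a reversible chain, a run is generated from one stationary draw by applying the same kernel in both directions of time.

Fix integers $k,T\ge1$ and a compact interval $\Lambda\subset[0,1]$ with nonempty interior. An *input* consists of $k$ independent runs in $\mathcal M_T$ with a common mean $\lambda\in\Lambda$. We index its values by sites $u=(i,t)$, where $i$ is the run and $t$ the time, and we set $W_n=\{1,\dots,k\}\times\{-n,\dots,n\}$. An independent uniform variable $U$ supplies all auxiliary randomness.

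**Definition 2.1.** An *algorithm* is a pair $(\tau,Y)$ of measurable functions of $(U,X)$. Here $\tau\geq1$ is a stopping time for $\mathcal F_n=\sigma(U,X_u:u\in W_n)$, and $Y\ge0$ is $\mathcal F_\tau$-measurable. The algorithm is an *$f$-factory* if, for every input, $\tau<\infty$ almost surely and $\mathbb E(Y)=f(\lambda)$. It has *order* $q\in(1,\infty)$ if $\mathbb E(Y^q)$ is bounded over all inputs, and order $\infty$ if $Y$ is bounded by a constant.

Random truncation can shorten any factory at the price of a larger output, so costs must be compared at a given order. We write $q^*=q/(q-1)$, with $\infty^*=1$.

**Definition 2.2.** The *critical moment* $s_k(f,q)$ is the supremum of those $s$ for which some $f$-factory of order $q$ has $\mathbb E(\tau^s)$ bounded over all inputs.

For a positive $f\in C^1(\Lambda)$, set

$$\kappa(f)=\max_{\lambda\in\Lambda,\;x\in[0,1]}\frac{f'(\lambda)(\lambda-x)}{f(\lambda)} .$$

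Condition (1.1) is then equivalent to $k>\kappa(f)$.

**Theorem 2.1.** *Let $f\in C^{k+1}(\Lambda)$ be positive and let $1<q\le\infty$. For every $T$,*

$$
s_k(f,q)=
\begin{cases}
q^* & \text{if } k<\kappa(f),\\[2pt]
q^*\,(k+1)/2 & \text{if } k>\kappa(f) \text{ and } f \text{ is not a polynomial of degree at most } k,\\[2pt]
\infty & \text{if } k>\kappa(f) \text{ and } f \text{ is a polynomial of degree at most } k.
\end{cases}
$$

*If $0<f<1$, the same formula holds for Bernoulli factories, with $q^*=1$ and with $\kappa(f)$ replaced by $\max\{\kappa(f),\kappa(1-f)\}$.*

**Corollary 2.1.** *Let $f$ be as in Theorem 2.1 and not affine, and suppose that $k\ne\kappa(f)$. A bounded $f$-factory with finite expected running time on every input exists if and only if $k\ge2$ and $k>\kappa(f)$. The same holds for Bernoulli factories, with the modified threshold.*

The proofs are assembled in Section 3.3.

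### 2.2. Nonexistence of fast $f$-factories

Both lower bounds use one small family of inputs. Fix $p$ in the interior of $\Lambda$, and let $\mathbb P_p$ and $\mathbb E_p$ refer to i.i.d. Bernoulli$(p)$ inputs.

Take $x\in[0,1]$, $\alpha\in(0,1)$ and $r\in(0,1/2]$. In each run, let $Z$ be a stationary chain on $\{0,1\}$ that keeps its state with probability $r$ and is otherwise redrawn from Bernoulli$(\alpha)$. Given $Z$, let the $X_u$ be independent coins, with mean $p$ if $Z_u=0$ and mean $x$ if $Z_u=1$. In each run, the pair $(Z,X)$ is a reversible chain whose transition laws are within $r$ of each other in total variation. We have therefore defined an input, with mean $p+\alpha(x-p)$.

We write $\widetilde{\mathbb P}$ and $\widetilde{\mathbb E}$ for this input. Its likelihood ratio with respect to $\mathbb P_p$ on $\mathcal F_n$ is

$$R_n=\mathbb E_Z\prod_{u\in W_n}\{1+(x-p)Z_u\xi_u\},\qquad \xi_u=\frac{X_u-p}{p(1-p)}, \tag{2.1}$$

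where $\mathbb E_Z$ integrates over $Z$ only.

**Theorem 2.2.** *Let $f\in C^1(\Lambda)$, and let $(\tau,Y)$ be an $f$-factory of order $q$ with $\mathbb E_p(\tau^{q^*})<\infty$. Then*

$$kf(p)+f'(p)(x-p)\ge0\qquad\text{for all }x\in[0,1].$$

*If $k=1$, then also $f(x)\le f(p)+f'(p)(x-p)$ for all $x\in\Lambda$.*

*Proof.* We begin with the idea. As in Jacob and Thiery (2015), we contaminate the input with small probability, but here the contamination comes in stretches. Unbiasedness for all small $r$ determines the effect of a stretch of each length. If a long stretch covers time zero, the output must average $f(p)+f'(p)(x-p)/k$. When this number is negative, the discrepancy must be made up on inputs where the stretch lies elsewhere. An algorithm that stops quickly sees too few of those.

Let $\beta=1/\min(p,1-p)$, and assume $r,\alpha\le1/(4\beta)$. An *interval* is a finite set of consecutive sites in one run. Exactly $k(2n+\ell)$ intervals of length $\ell$ meet $W_n$. For a finite set $B$ of sites, put

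$$\rho(B)=\prod_{u\in B}\{1+(x-p)\xi_u\}\in[0,\beta^{|B|}].$$

By the Markov property, the probability that distinct intervals $B_1,\dots,B_m$ are all maximal intervals of ones of $Z$ is at most $\prod_i\alpha(r+\alpha)^{|B_i|-1}$. Decompose (2.1) according to the maximal intervals that meet $W_n$. The event that there are $m\geq1$ of them contributes at most $V^m/m!$ to $|R_n-1|$, where

$$V=\sum_{\ell\ge1}k(2n+\ell)\,\alpha(r+\alpha)^{\ell-1}\beta^\ell\le Cn\alpha .$$

Here and below, $C$ denotes a constant whose value may change. It follows that

$$|R_n-1|\le Cn\alpha\qquad\text{whenever }n\alpha\le1. \tag{2.2}$$

For fixed $n$, the terms with $m\ge2$ sum to $O(\alpha^2)$. A given interval of length $\ell$ meeting $W_n$ is the only maximal interval to do so with probability $\alpha(1-r)^2r^{\ell-1}+o(\alpha)$. By dominated convergence,

$$\lim_{\alpha\to0}\frac{R_n-1}{\alpha}=(1-r)^2\sum_{\ell\ge1}r^{\ell-1}\sum_{|B|=\ell}\{\rho(B\cap W_n)-1\}, \tag{2.3}$$

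where the inner sum is over intervals meeting $W_n$.

Hölder's inequality gives $\mathbb E_p(Y\tau)<\infty$. With $n=\lfloor1/\alpha\rfloor$, we thus have $\mathbb E_p(Y;\tau>n)=o(\alpha)$. Since the factory has order $q$, (2.2) also gives

$$\widetilde{\mathbb E}(Y;\tau>n)\le C\,\widetilde{\mathbb P}(\tau>n)^{1/q^*}\le C\,\mathbb P_p(\tau>n)^{1/q^*}=o(\alpha).$$

Unbiasedness under both laws now yields

$$f\big(p+\alpha(x-p)\big)-f(p)=\mathbb E_p\{Y(R_\tau-1);\tau\le n\}+o(\alpha).$$

Divide by $\alpha$ and let $\alpha\to0$. The integrand is dominated by $CY\tau$, so (2.3) gives

$$f'(p)(x-p)=(1-r)^2\sum_{\ell\ge1}r^{\ell-1}w_\ell,\qquad 
w_\ell=\mathbb E_p\Big[Y\sum_{|B|=\ell}\{\rho(B\cap W_\tau)-1\}\Big].$$

The series converges absolutely, because $|w_\ell|\le k\beta^\ell\,\mathbb E_p\{Y(2\tau+\ell)\}$. The identity holds for all small $r$, and $(1-r)^{-2}=\sum_\ell\ell r^{\ell-1}$. Comparing coefficients,

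$$w_\ell=\ell f'(p)(x-p)\qquad\text{for every }\ell\ge1. \tag{2.4}$$

Since $Y$ and $\rho$ are nonnegative, $w_\ell\ge-k\ell f(p)-2k\,\mathbb E_p(Y\tau)$. Dividing by $\ell$ and letting $\ell\to\infty$ proves the first assertion.

If $k=1$, then $(\ell-2\tau)_+$ intervals of length $\ell$ contain $W_\tau$. Keeping their contribution,

$$w_\ell\ge \mathbb E_p\{Y\rho(W_\tau)(\ell-2\tau)_+\}-\ell f(p)-2\,\mathbb E_p(Y\tau).$$

For $x\in\Lambda$ we have $\mathbb E_p\{Y\rho(W_\tau)\}=\mathbb E_x(Y)=f(x)$. Dividing by $\ell$, monotone convergence and (2.4) give the second assertion. $\square$

The second obstruction applies on both sides of the threshold.

**Theorem 2.3.** *Let $f\in C^{k+1}(\Lambda)$, and let $(\tau,Y)$ be an $f$-factory of order $q$. If $\mathbb E_p(\tau^s)<\infty$ for some $s>q^*(k+1)/2$, then $f^{(k+1)}(p)=0$.*

*Proof.* We expand the expected output in powers of $\varepsilon=x-p>0$. The coefficient of $\varepsilon^{k+1}$ can be continued analytically from small $r$ to $r=1$. At $r=1$ the hidden chains never move, and $k$ hidden bits can only produce a polynomial of degree at most $k$ in $\alpha$.

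Put $d=k+1$. Choose $\sigma$, and then $v\in(1,\min\{2,q\})$, such that

$$\frac d2<\sigma<\min\Big\{\frac{s}{q^*},\frac{d+1}2\Big\},\qquad s\Big(\frac1v-\frac1q\Big)\ge\sigma .$$

All norms below are taken under $\mathbb P_p$. Expanding (2.1),

$$R_n=\sum_{l\ge0}\varepsilon^lH_{l,n},\qquad 
H_{l,n}=\sum_{S\subset W_n,\,|S|=l}m_S(\alpha,r)\prod_{u\in S}\xi_u ,$$

where $m_S(\alpha,r)=\mathbb E\prod_{u\in S}Z_u$. This moment is a product. It has one factor $\alpha$ for each run that $S$ meets, and one factor $\alpha+(1-\alpha)r^g$ for each gap $g$ between consecutive sites of $S$ in a run. It is therefore a polynomial in $r$, of modulus at most one on the closed complex unit disc.

We use hypercontractivity [O'Donnell (2014), Chapter 10]. For a multilinear polynomial $H$ of degree $l$ in i.i.d. Bernoulli$(p)$ variables, it states that $\|H\|_{v^*}\le C^l\|H\|_2$, where $C$ depends only on $p$ and $v$. The products $\prod_{u\in S}\xi_u$ are orthogonal, so there is a constant $B$ with

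$$\|H_{l,n}\|_{v^*}\le(B\sqrt n)^l\qquad\text{for all }l,n\text{ and all complex }|r|\le1. \tag{2.5}$$

Let $Y_j=Y1\{2^{j-1}<\tau\le2^j\}$ for $j\ge0$. Hölder's and Markov's inequalities give $\|Y_j\|_v\le C2^{-j\sigma}$. For $l\le d$, define

$$a_l(\alpha,r)=\sum_{j\ge0}\mathbb E_p(Y_jH_{l,2^j}).$$

The $j$th term is at most $C2^{-j(\sigma-l/2)}$ in modulus. Hence $a_l(\alpha,\cdot)$ is analytic in the open unit disc and continuous on its closure.

Now fix $r\in(0,1/2]$. For small $\varepsilon$, let $N=2^J$ be the largest power of two with $\varepsilon B\sqrt N\le1/2$. Then $N$ is of order $\varepsilon^{-2}$, and $\|R_N\|_{v^*}\le2$ by (2.5). Two applications of Hölder's inequality give

$$\widetilde{\mathbb E}(Y;\tau>N)\le C\,\mathbb P_p(\tau>N)^{1/(vq^*)}=O(N^{-\sigma})=O(\varepsilon^{2\sigma}).$$

The remaining part of $\widetilde{\mathbb E}(Y)$ is $\sum_{j\le J}\mathbb E_p(Y_jR_{2^j})$. By (2.5), dropping the terms with $l>d$ changes it by at most

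$$C\sum_{j\le J}2^{-j\sigma}(\varepsilon2^{j/2})^{d+1}=O(\varepsilon^{2\sigma}).$$

For each $l\le d$, adding the terms with $j>J$ changes it by $O(\varepsilon^lN^{l/2-\sigma})=O(\varepsilon^{2\sigma})$. Therefore

$$f(p+\alpha\varepsilon)=\sum_{l=0}^da_l(\alpha,r)\,\varepsilon^l+o(\varepsilon^d),$$

and Taylor's theorem gives

$$a_d(\alpha,r)=\alpha^{d}f^{(d)}(p)/d!. \tag{2.6}$$

By analytic continuation and continuity, (2.6) also holds at $r=1$. There $m_S(\alpha,1)=\alpha^{i}$, where $i\le k$ is the number of runs met by $S$. So $a_d(\cdot,1)$ is a pointwise limit on $(0,1)$ of polynomials of degree at most $k$, and is itself such a polynomial. Since $d=k+1$, equation (2.6) forces $f^{(d)}(p)=0$. $\square$

Both proofs only need unbiasedness for $r$ in an arbitrarily small interval $(0,r_0)$, and both bound the cost on i.i.d. coins. The cost is thus incurred by allowing for dependence, whether or not any is present. A rigidity of a similar flavour is known for finitary isomorphisms with finite expected code length [Parry (1979)].

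## 3. Existence of factories attaining the bounds

Keeping every $T$th value of a run in $\mathcal M_T$ gives a run in $\mathcal M_1$. We therefore take $T=1$; for general $T$, all running times are multiplied by $T$.

We use two standard properties of a run in $\mathcal M_1$ with mean $\lambda$. First, if an event $E$ depends on times up to $t$ and an event $E'$ on times from $t+g$ on, then

$$\mathbb P(E\cap E')\le\mathbb P(E)\{\mathbb P(E')+2^{-g}\}. \tag{3.1}$$

Second, for every finitely supported real sequence $(a_t)$,

$$\mathbb E\exp\Big\{\sum_ta_t(X_t-\lambda)\Big\}\le\exp\Big(\frac12\sum_ta_t^2\Big). \tag{3.2}$$

To see (3.2), reveal the states $Z_t$ in order. Given the past, the $t$th increment of the Doob martingale lies in an interval of length $\sum_{l\ge0}2^{-l}|a_{t+l}|$. By Young's inequality the squares of these lengths sum to at most $4\sum a_t^2$, and Hoeffding's lemma gives the claim.

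We write $\bar X_I$ for the average of a run over an interval $I$.

### 3.1. Case where $k=1$

The bias of the plug-in estimator can be removed exactly by a correction that is never larger than a constant times $1/n$.

**Theorem 3.1.** *Let $f\in C^2[0,1]$ and $n\ge1$, and let $c>0$ satisfy $c\ge4\sup|f''|$. There are functions $G_j$ of $X_1,\dots,X_{n2^j}$, with $|G_j|\le c$, such that*

$$\widehat f=f(\bar X_{[1,n]})+\sum_{j\ge1}\frac{G_j}{n2^j}$$

*has mean $f(\lambda)$ for every run in $\mathcal M_1$. Consequently every $f\in C^2(\Lambda)$ with $0<f<1$ has a Bernoulli factory using one run, with $\mathbb P(\tau>N)=O(1/N)$ uniformly over inputs.*

*Proof.* We start from the antithetic differences of multilevel Monte Carlo [see Blanchet, Glynn and Pei (2019)]. Each difference is clipped, and the excess is carried to the next level. The resulting recursion is of the type studied by Derrida and Retaux (2014) and in parking on a binary tree [Aldous et al. (2023)].

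A block of level $j$ is an interval of length $n2^j$. Set $D(I)=0$ at level zero. For a block $I$ of higher level, with halves $I'$ and $I''$, set

$$\delta(I)=|I|f(\bar X_I)-|I'|f(\bar X_{I'})-|I''|f(\bar X_{I''}).$$

Let $G(I)$ be the point of $[-c,c]$ nearest to $\delta(I)+D(I')+D(I'')$, and let

$$D(I)=\delta(I)+D(I')+D(I'')-G(I).$$

Put $I_j=[1,n2^j]$ and $G_j=G(I_j)$. Stationarity and induction on $j$ give

$$\mathbb Ef(\bar X_{I_j})=\mathbb Ef(\bar X_{I_0})+\sum_{i=1}^j\frac{\mathbb EG_i}{n2^i}+\frac{\mathbb ED(I_j)}{n2^j}.$$

The left side tends to $f(\lambda)$, so it suffices to show that $\mathbb E|D(I_j)|$ is bounded.

We have $|D(I)|\le(|\delta(I)|+|D(I')|+|D(I'')|-c)_+$. By iteration,

$$|D(I)|\le\max_{\mathcal T}\sum_{J\in\mathcal T}(|\delta(J)|-c).$$

Here $\mathcal T$ ranges over the empty set and the subtrees rooted at $I$ of the tree of dyadic sub-blocks of positive level. At most $4^m$ of these have $m$ nodes.

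Let $V(J)=|J|(\bar X_J-\lambda)^2$. Taylor's theorem gives

$$|\delta(J)|\le\frac c8\,|J|(\bar X_{J'}-\bar X_J)^2=\frac c8\{V(J')+V(J'')-V(J)\}.$$

For a subtree with $m$ nodes, the sum of these bounds telescopes. It is at most $(c/8)\sum_{i=0}^mV(J_i)$, where $J_0,\dots,J_m$ are the disjoint blocks immediately below the subtree.

For a standard normal variable $\zeta$ we have $e^{y^2/4}=\mathbb Ee^{\zeta y/\sqrt2}$. Using an independent $\zeta$ for each block and applying (3.2),

$$\mathbb E\exp\Big\{\frac14\sum_{i=0}^mV(J_i)\Big\}\le\big(\mathbb Ee^{\zeta^2/4}\big)^{m+1}=2^{(m+1)/2}.$$

Since $4\sqrt2<e^2$, we obtain, uniformly in $I$,

$$\mathbb Ee^{2|D(I)|/c}\le1+\sum_{m\ge1}4^m\,2^{(m+1)/2}e^{-2m}<\infty .$$

This proves the first assertion.

For the second, extend $f$ to a $C^2$ function from $[0,1]$ to $(0,1)$, and take $n$ with $c/n\le\min(f,1-f)$ on $[0,1]$. Then $\widehat f\in[0,1]$, so $Y=1\{U<\widehat f\}$ has mean $f(\lambda)$. The value of $Y$ is known after $n2^j$ steps unless $U$ is within $c/(n2^j)$ of the $j$th partial sum. Hence $\mathbb P(\tau>n2^j)\le2c/(n2^j)$. $\square$

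### 3.2. Case where $k$ exceeds the threshold

**Theorem 3.2.** *Let $k,m\ge2$ be integers and let $f\in C^m(\Lambda)$ satisfy $0<f<1$ and $k>\max\{\kappa(f),\kappa(1-f)\}$. Assume that $m\le k+1$, or that $f$ is a polynomial of degree at most $k$. Then $f$ has a Bernoulli factory with*

$$\mathbb P(\tau>N)\le N^{-m/2+o(1)}$$

*uniformly over inputs.*

The algorithm examines longer and longer stretches of the runs. It stops with high probability once each run is internally consistent and the runs agree with each other. The difficulty is that the runs may agree on a wrong value. We show that the resulting excess is outweighed by the cases where only one run is wrong and the algorithm waits. Condition (1.1) guarantees that waiting in those cases saves a positive amount.

**A pointwise inequality.** A polynomial $g$ of degree at most $k$ is the restriction to the diagonal of a unique symmetric function on $\mathbb R^k$ that is affine in each variable. For any $y$, this function equals

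$$\sum_{l=0}^k\frac{g^{(l)}(y)}{l!}\binom kl^{-1}\sum_{|S|=l}\;\prod_{i\in S}(x_i-y), \tag{3.3}$$

where $S$ ranges over subsets of $\{1,\dots,k\}$. For $y\in\Lambda$, let $M_y$ be the function obtained in this way from the Taylor polynomial of $f$ at $y$ of order $m-1$. Under our assumptions, that polynomial has degree at most $k$.

For $x\in[0,1]^k$, let $y(x)$ be the point of $\Lambda$ nearest to $x_1$. Given a constant $K$, define

$$L(x)=M_{y(x)}(x)-K\big(\max_ix_i-\min_ix_i\big)^m,$$

$$\Phi_\gamma(b_1,\dots,b_k)=-\gamma\sum_ib_i+K\sum_{i<i'}\min(b_i,b_{i'}).$$

**Lemma 3.1.** *There are $c,\eta,K>0$ such that, for all $\lambda\in\Lambda$ and $x\in[0,1]^k$,*

$$\max\{L(x),\eta\}\le M_\lambda(x)+\Phi_c(|x_1-\lambda|^m,\dots,|x_k-\lambda|^m).$$

*The same constants can be used for $f$ and for $1-f$.*

*Proof.* Let $a\ge a'$ be the two largest of the numbers $|x_i-\lambda|$. If $a'=0$, then $M_\lambda(x)=f(\lambda)+f'(\lambda)(x_i-\lambda)/k$ for some $i$, which is positive by (1.1). By compactness, there are $\eta\in(0,1]$ and $\delta>0$ such that $M_\lambda(x)\ge2\eta$ whenever $a'\le\delta$.

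Take $c=\eta/k$. The term $\Phi_c$ is then at least $-\eta a^m+K(a')^m$. Since $a\le1$, the right side of the lemma is at least $\eta$ when $a'\le\delta$. It is also at least $\eta$ when $a'>\delta$, provided that $K\delta^m\ge2\eta+\sup_{\lambda,x}|M_\lambda(x)|$.

Next we show that

$$|M_{y(x)}(x)-M_\lambda(x)|\le C_0a^m$$

for a constant $C_0$. Write $y=y(x)$, so that $|y-\lambda|\le a$ and $|x_i-y|\le2a$. Apply (3.3) to the difference $g$ of the Taylor polynomials at $y$ and at $\lambda$. Taylor's theorem gives $g^{(l)}(y)=O(a^{m-l})$ for $l<m$, and the higher derivatives vanish. The bound follows.

Now require also $K\ge2^m(C_0+1)$. If $a'\le a/2$, then $\max x_i-\min x_i\ge a/2$, so $L(x)-M_\lambda(x)\le-a^m$. If $a'>a/2$, then

$$L(x)-M_\lambda(x)\le C_0a^m\le-a^m+K(a')^m.$$

In both cases $L(x)-M_\lambda(x)$ is at most the term $\Phi_c$. Finally, the inequality is preserved when $c$ and $\eta$ decrease and $K$ increases, so the constants can be shared with $1-f$. $\square$

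**Clean blocks.** We use a recursive notion of good block, as is usual in multiscale arguments. Let $J$ be a large integer. For $j\ge J$, set

$$n_j=2^{j^2},\qquad h_j=4^jn_j^{-1/2}.$$

A block of level $j$ is now an interval of length $n_j$ in one run. For $j>J$ it splits into $2^{2j-1}$ blocks of level $j-1$, its *children*.

Every block of level $J$ is *clean*. A child $I'$ of a block $I$ of level $j>J$ is *exceptional* if it is not clean or if $|\bar X_{I'}-\bar X_I|>h_j$. The block $I$ is clean if it has at most two exceptional children. This can be checked without knowing $\lambda$.

**Lemma 3.2.** *If $J$ is large enough, a block of level $j\ge J$ fails to be clean with probability at most $2^{-j^3}$.*

*Proof.* Call this probability $p_j$, so that $p_J=0$. By (3.2), the average over a block of level $j-1$ or $j$ differs from $\lambda$ by more than $h_j/2$ with probability at most $t_j=2\exp(-4^{j-1})$.

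Suppose that $I$ is not clean and that $|\bar X_I-\lambda|\le h_j/2$. Then at least three children either are not clean or have an average more than $h_j/2$ from $\lambda$. Two of these are separated by a whole child. By (3.1),

$$p_j\le t_j+2^{4j}(p_{j-1}+t_j)(p_{j-1}+t_j+2^{-n_{j-1}}).$$

If $p_{j-1}\le2^{-(j-1)^3}$ and $j$ is large, this is at most $t_j+6\cdot2^{4j-2(j-1)^3}\le2^{-j^3}$. $\square$

**Lower estimates.** Put $e_j=\{(m2^m+1)2^jh_j\}^m$. Then

$$|v^m-w^m|\le2^{-j}w^m+e_j\qquad\text{whenever }v,w\ge0\text{ and }|v-w|\le h_j. \tag{3.4}$$

Indeed, if $w\ge m2^m2^jh_j$, the mean value theorem bounds the left side by $2^{-j}w^m$. Otherwise both $v^m$ and $w^m$ are at most $e_j$.

With $C_1=2c+kK$, define

$$\varepsilon_j=kC_1\sum_{i>j}e_i=n_j^{-m/2+o(1)},\qquad c_j=c-kC_1\sum_{J<i\le j}2^{-i}.$$

Fix $J$ so large that Lemma 3.2 applies, $\varepsilon_J\le\eta$, and all $c_j\ge0$.

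A *box* of level $j$ is a tuple $Q=(I_1,\dots,I_k)$ of blocks of level $j$, one from each run. Let $x_Q$ be its vector of averages. The children of $Q$ are all the tuples of children of its blocks. For a function $S$ of boxes, $\bar S(Q)$ denotes its average over the children of $Q$, with $\bar S(Q)=0$ at level $J$. Set

$$\ell(Q)=\{L(x_Q)-\varepsilon_j\}_+\,1\{I_1,\dots,I_k\text{ are clean}\},\qquad S(Q)=\max\{\bar S(Q),\ell(Q)\}.$$

The next lemma is the main step. It shows that, despite the repeated maxima, $S$ never overestimates on average.

**Lemma 3.3.** *For every input and every box, $\mathbb ES(Q)\le f(\lambda)$.*

*Proof.* For a clean block, let $b(I)=|\bar X_I-\lambda|^m$. For any other block, let $b(I)$ be the average of $b$ over its children. We claim that, for all values of the data and every box of level $j$,

$$S(Q)\le M_\lambda(x_Q)+\Phi_{c_j}\big(b(I_1),\dots,b(I_k)\big)-\varepsilon_j. \tag{3.5}$$

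If all blocks of $Q$ are clean, then $\ell(Q)=\max\{L(x_Q),\varepsilon_j\}-\varepsilon_j$. By Lemma 3.1, this is at most the right side of (3.5). In particular (3.5) holds at level $J$. If some block is not clean, then $S(Q)=\bar S(Q)$. It therefore remains to bound $\bar S(Q)$, assuming (3.5) at level $j-1$.

Let $B_1,\dots,B_k$ be the values of $b$ at independent, uniformly chosen children of $I_1,\dots,I_k$. Write $\mathsf E$ for the average over these choices. Since $M_\lambda$ is affine in each variable,

$$\bar S(Q)\le M_\lambda(x_Q)+\mathsf E\,\Phi_{c_{j-1}}(B_1,\dots,B_k)-\varepsilon_{j-1}. \tag{3.6}$$

We replace the $B_i$ by $b_i=b(I_i)$ one at a time. Fix nonnegative values $z=(z_{i'})_{i'\ne i}$ for the other arguments, and let $0\le\gamma\le c$. We show that

$$\mathsf E\,\Phi_\gamma(B_i,z)\le\Phi_{\gamma-C_12^{-j}}(b_i,z)+C_1e_j. \tag{3.7}$$

If $I_i$ is not clean, then $\mathsf EB_i=b_i$, and (3.7) follows from the concavity of $\Phi_\gamma$.

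Suppose that $I_i$ is clean. A child that is not exceptional is clean, and its average is within $h_j$ of $\bar X_{I_i}$. For such a child, (3.4) gives

$$\Phi_\gamma(B_i,z)-\Phi_\gamma(b_i,z)\le(c+kK)(2^{-j}b_i+e_j).$$

For an exceptional child, whatever the value of $B_i\ge0$,

$$\Phi_\gamma(B_i,z)-\Phi_\gamma(b_i,z)\le cb_i+K\sum_{i'\ne i}z_{i'}.$$

The fraction of exceptional children is at most $2^{2-2j}\le2^{-j}$. Averaging the two bounds gives (3.7).

Applying (3.7) $k$ times in (3.6) turns $c_{j-1}$ into $c_j$ and adds $kC_1e_j=\varepsilon_{j-1}-\varepsilon_j$. This proves (3.5).

Now take expectations over the input. The runs are independent, so $\mathbb EM_\lambda(x_Q)=M_\lambda(\lambda,\dots,\lambda)=f(\lambda)$. Since $b\le1$, Lemma 3.2 gives

$$\mathbb Eb(I)\le\mathbb E|\bar X_I-\lambda|^m+2^{-j^3}\longrightarrow0.$$

Thus $\mathbb ES(Q)\le f(\lambda)+o(1)$ as $j\to\infty$. By stationarity and independence, $\mathbb ES(Q)$ depends only on the level of $Q$. It is nondecreasing in the level because $S\ge\bar S$. It is therefore at most $f(\lambda)$ at every level. $\square$

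*Proof of Theorem 3.2.* We turn the lower estimates into a coin by adapting the reverse-time martingale algorithm of Łatuszyński et al. (2011). Random translations take the place of the exchangeability available for i.i.d. coins.

Let $\ell'$ and $S'$ be the analogues of $\ell$ and $S$ for $1-f$. Define functions $A$ and $A'$ of boxes recursively by

$$A=\min\{\max(\bar A,\ell),\,1-\bar A'\},\qquad A'=\min\{\max(\bar A',\ell'),\,1-A\}.$$

By induction on the level,

$$\bar A\le A\le S,\qquad \bar A'\le A'\le S',\qquad 0\le1-A-A'\le(1-\ell-\ell')_+ . \tag{3.8}$$

For the last inequality, note that $A+A'<1$ implies $A\ge\ell$ and $A'\ge\ell'$.

The algorithm starts from a fixed box $Q_J$ whose blocks contain time zero. To pass from $Q_{j-1}$ to $Q_j$, it extends each block to a block of level $j$, choosing the rank of the old block among the children of the new one uniformly and independently. At stage $j$, if it has not yet stopped, it outputs $1$ or $0$ with respective probabilities

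$$\frac{A-\bar A}{1-\bar A-\bar A'}\qquad\text{and}\qquad\frac{A'-\bar A'}{1-\bar A-\bar A'},$$

evaluated at $Q_j$, with $0/0=0$. Otherwise it continues. Stage $j$ reads only sites in $W_{n_j}$.

The data in $Q_j$, indexed from the left end of each block, have a law that does not depend on the chosen ranks. Given these data, $Q_{j-1}$ is therefore a uniform child of $Q_j$, $Q_{j-2}$ is a uniform child of $Q_{j-1}$, and so on. By induction on the level, the conditional probabilities of having output $1$ and $0$ by stage $j$ are $A(Q_j)$ and $A'(Q_j)$.

When all blocks of $Q_j$ are clean, writing $x=x_{Q_j}$, we have

$$1-\ell-\ell'\le2\varepsilon_j+2K(\max_ix_i-\min_ix_i)^m.$$

By (3.2), (3.8) and Lemma 3.2,

$$\mathbb P(\tau>n_j)\le k2^{-j^3}+2\varepsilon_j+Cn_j^{-m/2}=n_j^{-m/2+o(1)}.$$

Since $n_{j+1}=n_j^{1+o(1)}$, this is the required tail bound, and the algorithm terminates almost surely.

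Finally, Lemma 3.3 and (3.8) give $\mathbb P(Y=1)\le f(\lambda)$ and $\mathbb P(Y=0)\le1-f(\lambda)$. These probabilities sum to one, so both inequalities are equalities. $\square$

### 3.3. Proof of the classification

*Proof of Theorem 2.1.* If $k<\kappa(f)$, continuity gives an interior point $p$ and an $x\in[0,1]$ with $kf(p)+f'(p)(x-p)<0$. Theorem 2.2 then gives $s_k(f,q)\le q^*$. If $f$ is not a polynomial of degree at most $k$, Theorem 2.3 gives $s_k(f,q)\le q^*(k+1)/2$. For a Bernoulli factory, we apply these results to both $Y$ and $1-Y$.

For Bernoulli factories, Theorem 3.1 attains the exponent $1$ for every $k$. Above the threshold and for $k\ge2$, Theorem 3.2 attains $(k+1)/2$ with $m=k+1$. In the polynomial case it applies with every $m$. The remaining case is $k=1$ with $f$ affine. There the threshold condition says that the affine extension of $f$ maps $[0,1]$ into $(0,1)$, so one observation suffices.

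For a general positive $f$, apply these constructions to $f/\gamma$ and multiply the output by $\gamma$. This is possible for large $\gamma$, because $\kappa(f/\gamma)=\kappa(f)$ and $\kappa(1-f/\gamma)\to0$. The case $q=\infty$ follows.

Finally let $q<\infty$, and let $(\tau,Y)$ be a bounded factory with $\mathbb E(\tau^\sigma)$ bounded over inputs. Put $a=\sigma/(q-1)$, and draw an independent integer $N$ with $\mathbb P(N\ge n)=n^{-a}$. Stop at $\min(\tau,N)$ and output $Y\tau^a1\{\tau\le N\}$. This is an $f$-factory. Its $q$th moment is $\mathbb E(Y^q\tau^\sigma)$, which is bounded. Its running time has tail $O(n^{-\sigma-a})=O(n^{-\sigma q^*})$. Hence $s_k(f,q)\ge q^*s_k(f,\infty)$. $\square$

*Proof of Corollary 2.1.* Sufficiency follows from Theorem 2.1, since $(k+1)/2>1$ for $k\ge2$. Theorem 2.2 excludes $k<\kappa(f)$. If $k=1$, apply its second assertion to $Y$ and to $\gamma-Y$, where $\gamma$ is a bound on $Y$. Then $f$ coincides with its tangent at $p$, so it is affine. $\square$

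## 4. Discussion

### 4.1. Summary of the results

Mixing and independence play different roles. With a known mixing time, one run gives a factory for every smooth positive function, and even one with finite variance and finite expected cost. The number of independent runs determines how fast a factory can be. Below $\kappa(f)$, extra runs do not improve the critical moment. Above it, for nonpolynomial $f$, each extra run adds $q^*/2$. The lower bounds use only identically distributed reversible chains on four states, so the classification also holds within the class of reversible chains.

We have not settled the case where $k$ equals the threshold, nor whether the critical moment itself can be finite in the second case of Theorem 2.1. The constants in Theorem 3.2 are very large, and that construction establishes the exponent without being a practical algorithm.

### 4.2. Observing or controlling the chains

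Our factories observe stationary runs and do not control them. Algorithms that restart or couple chains, or that exploit a known regeneration structure, fall outside Definition 2.1. Corollary 2.1 shows that some such additional access is necessary if a bounded estimator with finite expected cost is required from too few runs.

The lower bounds apply in particular to algorithms that only read forward in time, and the algorithm of Theorem 3.1 is of this kind. That of Theorem 3.2 reads in both directions. Whether its exponent can be attained by reading forward only remains open.
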